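# Smoothed Generalization of Multi-Objective Local Search Is Equivalent to Collision Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristics for multi-objective optimization usually optimize a weighted sum of the objectives, with weights tuned on sample instances. Chen, Yao and Yin (2025) proved that logarithmically many samples suffice to tune local search if every search state receives independent noise. We study the standard model of smoothed analysis, in which only the input numbers are perturbed. We show that the sample complexity is then determined by a cryptographic quantity: the largest output length $r$ at which small circuits find collisions in the subset-sum hash function.

For every efficient algorithm that works by comparing costs, $O(kdr/\varepsilon^2)$ samples suffice to tune $k$ weight vectors for $d$ objectives. Conversely, steepest descent for two-objective hypergraph partitioning requires $\Omega(kr/\varepsilon^2)$ samples. Both bounds are unconditional. Consequently, a standard lattice assumption gives $\tilde O(kd/\varepsilon^2)$ samples for all these algorithms. Any subpolynomial bound for steepest descent would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. With no assumption, its output can have $n^{\Omega(\log n)}$ pieces in expectation as the weight varies.

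## 1. Introduction

Combinatorial problems in design automation and operations research often have several competing linear objectives $c^1,\dots,c^d$. A common approach is to choose weights $\rho$, form the cost vector

$$c(\rho)=\rho_1c^1+\dots+\rho_dc^d,$$

and run a single-objective heuristic on it. Running several weight vectors gives a portfolio of trade-offs. The weights are selected on training instances, so one needs to know how many instances prevent overfitting.

Chen et al. (2025) developed a theory for this problem. For two objectives, the output of local search is piecewise constant in $\rho$, and the logarithm of the number of pieces bounds the sample complexity. They showed that this number can be exponential, but that random noise brings the sample complexity down to $\tilde O(k/\varepsilon^2)$. Their experiments on circuit partitioning also found few pieces.

Their noise model perturbs every *state* independently. A partitioning instance with $n$ cells therefore receives exponentially many independent perturbations, and each step of the search sees fresh randomness. Smoothed analysis of local search normally perturbs only the *input*, such as the edge costs (Englert et al., 2014; Etscheid & Röglin, 2017). The algorithm then reuses the same random numbers and chooses each comparison after seeing the earlier ones.

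In this work, we ask whether input noise is enough for generalization. The answer depends on computation. An algorithm can be very sensitive to $\rho$ only if it compares two sums that are almost equal. Such sums always exist, but finding them amounts to breaking a hash function. Conversely, ordinary local search can carry out any efficient attack on that function.

### 1.1. Main results

Let $r_1(N)$ be the largest output length at which circuits of size $N$ find subset-sum collisions (Definition 3.1).

**An upper bound for all efficient comparison algorithms.** We bound the sample complexity by $O(kd\cdot r_1(\mathrm{poly})/\varepsilon^2)$ for any number of objectives, any bounded performance metric and any noise of bounded density (Theorem 3.5). The theorem covers local search, simulated annealing, and branch-and-bound with combinatorial bounds.

**A matching lower bound for local search.** For steepest descent with single-cell moves on hypergraph bipartitions, the bound is tight when $d=2$, up to a polynomial change in the argument of $r_1$ (Theorem 5.1). At constant accuracy, it is tight even for the Pareto volume metric.

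**Consequences.** Polylogarithmic sample complexity holds for this heuristic *if and only if* the subset-sum hash function is subexponentially collision resistant. In particular:

- it holds under the subexponential Short Integer Solution assumption;
- an unconditional proof would separate $\mathsf{NP}$ from $\mathsf{P/poly}$;
- a polynomial bound on the expected number of pieces is false, unconditionally.

The theorems of Chen et al. concern a different noise model and are not contradicted. Table 1 compares the results.

*Table 1.* Sample complexity of tuning $k$ weight vectors to error $\varepsilon$. Here $T$ is the iteration limit, and $r$ denotes $r_1$ at a fixed power of the problem parameters.

| Algorithm | Noise | Samples | Source |
|---|---|---|---|
| Local search, $d=2$ | none | $\tilde O(kT/\varepsilon^2)$ | Chen et al. |
| Local search, $d=2$ | every state | $\tilde O(k/\varepsilon^2)$ | Chen et al. |
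| Efficient comparison algorithms | input only | $O(kdr/\varepsilon^2)$ | Theorem 3.5 |
| Steepest descent, $d=2$ | input only | $\Omega(kr/\varepsilon^2)$ | Theorem 5.1 |

### 1.2. Organization

Section 2 defines the model. Section 3 gives the upper bound and Section 4 applies it. Section 5 gives the lower bound, and Section 6 concludes. Appendix A discusses related work, Appendix B states the known results we use, and Appendix C contains the proofs. Appendix D treats online learning.

## 2. Notations and Problem Formulation

**Notations.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $\mathrm{frac}(x)$ for the fractional part of $x$, and $\|x\|_{\mathbb Z}$ for its distance to the nearest integer. The size of a Boolean circuit counts its inputs, outputs and fan-in-two gates. The notation $\tilde O$ hides polylogarithmic factors in all parameters.

**Problem formulation.** An instance $I$ consists of a discrete part and cost vectors $c^1,\dots,c^d\in[-1,1]^n$. The discrete part contains, for example, the graph, the initial solution and the random seed of the algorithm. A distribution $\mathcal D$ over instances is *$\kappa$-smoothed* if, conditioned on the discrete part, the $nd$ costs are independent and have densities at most $\kappa$.

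**Definition 2.1** (Comparison algorithm)**.** A *comparison algorithm* of size $N$ and height $B$ takes a vector $c\in\mathbb R^n$ with $n\le N$. It performs at most $N$ tests

$$\langle a_t,c\rangle\ge\tau_t\,?\qquad a_t\in\{-B,\dots,B\}^n .$$

The vector $a_t$ is computed from the earlier answers by a circuit of size at most $N$. The real thresholds $\tau_t$ are fixed in advance. The output is a function of the answers. All of these ingredients may depend arbitrarily on the discrete part of the instance.

Comparing the costs of two solutions in $\{0,1\}^n$ is a test of height 1.

A *portfolio* is a tuple $P=(\rho^{(1)},\dots,\rho^{(k)})$ of points of the probability simplex in $\mathbb R^d$. The algorithm is run on each $c(\rho^{(i)})$. The *performance* $u(P,I)\in[0,1]$ may be any measurable function of $I$ and the $k$ outputs. When $d=2$, we write $c(\rho)=(1-\rho)c^1+\rho c^2$ with $\rho\in[0,1]$.

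**Definition 2.2** (Uniform convergence)**.** The *sample complexity* is the least $m$ such that, with probability at least $1-\delta$ over independent $I_1,\dots,I_m\sim\mathcal D$,

$$\sup_P\Big|\frac1m\sum_{i=1}^m u(P,I_i)-\mathbb E_{I\sim\mathcal D}\,u(P,I)\Big|\le\varepsilon .$$

## 3. General Framework for Sample Complexity

### 3.1. The collision length

The subset-sum hash function with key $X\in(\mathbb Z/2^r)^p$ maps $x\in\{0,1\}^p$ to $\langle x,X\rangle \bmod 2^r$ (Impagliazzo & Naor, 1996). Finding a collision means finding a nonzero $a\in\{-1,0,1\}^p$ with $\langle a,X\rangle\equiv0$.

**Definition 3.1** (Collision length)**.** Let $r_B(N)$ be the largest $r$ for which the following holds for some $p$, or $0$ if there is no such $r$. A circuit of size at most $N$, given a uniform $X\in(\mathbb Z/2^r)^p$, outputs with probability at least $1/N$ a nonzero $a\in\{-B,\dots,B\}^p$ with $\langle a,X\rangle\equiv0\pmod{2^r}$.

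Note that $pr\le N$. The statement $r_1(N)=\mathrm{polylog}\,N$ says exactly that the hash function is subexponentially collision resistant. It follows from the Short Integer Solution (SIS) assumption, which we state in normal form.

**Assumption 3.2** (Subexponential SIS)**.** There are $\theta\in(0,1)$ and a positive integer $C_0$ such that the following holds for all large $\ell$, with $b=\lceil\ell^\theta\rceil$ and $q=2^{C_0b}$. No circuit of size at most $2^b$, given a uniform $A\in(\mathbb Z/q)^{\ell\times p}$, finds with probability at least $2^{-b}$ a nonzero $a\in\mathbb Z^p$ such that $\|a\|_1\le2^b$ and every entry of $Aa$ is within $2^b$ of a multiple of $q$.

The assumption is supported by reductions from worst-case lattice problems (Ajtai, 1996; Micciancio & Regev, 2007). The next lemma collects known ideas in our notation.

**Lemma 3.3.** *As $N\to\infty$:*

1. *$r_1(N)=\Omega(\log^2N)$.*
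2. *If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $r_1(N)=N^{\Omega(1)}$.*
3. *Under Assumption 3.2, $r_B(N)=O(\log^{1+1/\theta}N)$ for all $B\le N$.*

### 3.2. Uniform convergence

Call a test an *$\eta$-tie* if $a_t\neq0$ and $|\langle a_t,c\rangle-\tau_t|\le\eta$. Our first theorem says that an algorithm rarely meets a tie much finer than the collision length allows.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $M\ge2$ be an integer, and consider a comparison algorithm of size at most $M$ and height $B\le M$. Let its inputs be independent, supported in $[-1,1]$, with densities at most $M$. Put $r=r_B(M^C)+1$. Then the algorithm meets a $2^{-r}$-tie with probability at most $1/M$.*

To prove this, we turn an algorithm that meets ties into a collision finder. The difficulty is that the input densities are arbitrary and need not even be computable. We first find a scale at which the fractional parts of the inputs are almost uniform. The integer parts have only $O(\log M)$ bits each, so small circuits can simulate them. Subtracting the ties from two independent runs then removes the threshold.

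A run without ties is unchanged by a tiny change of $\rho$. A covering argument therefore gives uniform convergence without counting pieces.

**Theorem 3.5.** *Consider a comparison algorithm of size $N$ and height $B$ on a $\kappa$-smoothed distribution. Put $M=\lceil\max\{2,N,B,d\kappa,8k/\varepsilon\}\rceil$. For every performance metric, the sample complexity is*

$$O\left(\frac{kd\cdot r_B(M^C)+\log(1/\delta)}{\varepsilon^2}\right).$$

*Under Assumption 3.2, this is $\tilde O(kd/\varepsilon^2)$.*

## 4. Applications to Heuristics

Suppose that solutions are vectors $x\in\{0,1\}^n$ with cost $\langle x,c\rangle$, and that the number of steps is limited by a polynomial.

**Local search.** Steepest descent, first improvement and tabu search use the costs only to compare two solutions. They have height 1 and polynomial size whenever neighbors can be listed efficiently.

**Simulated annealing.** A move from $x$ to $x'$ at step $t$ is accepted when $\langle x-x',c\rangle\ge\mathrm{temp}_t\cdot\ln U_t$, where $U_t$ is uniform on $[0,1]$. For a fixed cooling schedule, the seed determines the right side, so this is a test of height 1. States may be revisited, which the analysis of Chen et al. excludes.

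**Branch-and-bound.** Definition 2.1 covers solvers whose branching, bounding and pruning use only tests of polynomial height. An example is a traveling salesman solver with minimum 1-tree bounds and a node limit. General LP relaxations are not covered, since their tests can have exponential height.

**Corollary 4.1.** *Under Assumption 3.2, each of these algorithms has smoothed sample complexity $\tilde O(kd/\varepsilon^2)$.*

## 5. Lower Bounds for Local Search

We consider hypergraph bipartitioning with single-cell moves, the neighborhood used in the experiments of Chen et al. A hypergraph has *cells* and *nets*, and each net has two costs in $[-1,1]$. A solution puts each cell on side 0 or side 1. Each objective is the total cost of the nets that are cut.

*Steepest descent* starts from a given partition and repeatedly moves the cell that decreases the weighted cost most. It stops at a local optimum or at the iteration limit.

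For the *Pareto volume*, we record how much each output improves the two objectives over the initial partition, divided by a normalizing constant. The volume is the area of the part of $[0,1]^2$ dominated by these $k$ points.

**Theorem 5.1.** *Let $N$ be sufficiently large, $r=r_1(N)$ and $k\le N$. For some $n=N^{O(1)}$, the following statements hold for steepest descent with iteration limit $n$. All instances have at most $n$ cells and $n$ nets, with at most six cells per net. Given the hypergraph, the costs are independent and uniform on intervals of length at least $1/n$.*

1. *On some smoothed instance, the output has $\Omega(2^r)$ pieces in expectation as a function of $\rho$.*
2. *On some distribution, for every $m\le kr/700$, with probability at least $4/5$ there is a portfolio whose average Pareto volume on $m$ samples exceeds its expected volume by more than $1/2$.*
3. *For some performance metric and every $\varepsilon\in[1/N,1/300]$, any learner that returns an $\varepsilon$-optimal portfolio with probability at least $0.99$ needs $\Omega(kr/\varepsilon^2)$ samples on some distribution.*

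A collision finder reads the binary digits of its input, whereas local search can only compare sums. We cannot supply accurate reference numbers, because every cost is perturbed. The next lemma shows that an algorithm can build them from noise.

**Lemma 5.2.** *Let $r=r_1(N)\geq 1$, and let $M\ge24N^3$ be a sufficiently large power of two. There is a comparison algorithm of size $\mathrm{poly}(M)$, height 1 and zero thresholds, with inputs $\alpha,\beta,y_1,y_2,\dots$, that has the following property.*

*Fix any $0<\alpha\le\beta$. Let the $y_i/\beta$ be i.i.d. with a unimodal density on $[0,1]$ bounded by 4. Then, with probability at least $1-1/M$, the algorithm computes a number $\hat\xi$ with $|\hat\xi-\alpha/\beta|\le2^{1-r}$.*

The algorithm gains one bit at a time. It reads fresh inputs to the current precision and passes them to the collision finder. This yields very small signed sums, with which it corrects its reference numbers.

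We then show that steepest descent can execute any such algorithm, including comparisons far finer than the noise on its own nets (Lemma C.1). Together with Theorem 3.5, this gives the characterization.

**Corollary 5.3.** *Let $S_k(n)$ be the largest sample complexity of two-objective steepest descent at $\varepsilon=\delta=1/4$, when the number of cells, the number of nets, the iteration limit and $\kappa$ are at most $n$. There are absolute constants $c_1,c_2>0$ such that, for large $n$ and $k\le n^{c_1}$,*

$$\Omega\big(k\cdot r_1(\lceil n^{c_1}\rceil)\big)\le S_k(n)\le O\big(k\cdot r_1(\lceil n^{c_2}\rceil)\big).$$

*Hence $S_1(n)=\mathrm{polylog}\,n$ if and only if $r_1(N)=\mathrm{polylog}\,N$. If $S_1(n)=n^{o(1)}$, then $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Unconditionally, $S_k(n)=\Omega(k\log^2n)$, and the expected number of pieces can be $n^{\Omega(\log n)}$.*

This follows directly from Lemma 3.3, Theorem 3.5 and parts 1 and 2 of Theorem 5.1.

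*Remark 5.4.* The construction needs cells of large degree. If every cell lies in at most $\Delta$ nets, all tests come from a list of $O(n^23^{2\Delta})$ vectors, which also bounds the number of pieces. Bounded-degree netlists therefore have polynomially many pieces.

## 6. Conclusion

Under input noise, the sample complexity of tuning local search is governed by the hardness of finding subset-sum collisions. This gives one upper bound for all efficient comparison algorithms. It also explains why the polylogarithmic form of that bound rests on an assumption.

Three questions remain. Does the lower bound hold for ordinary graphs, or for nonnegative net costs? Is the factor $d$ in Theorem 3.5 necessary? Under what conditions does a similar theorem hold for solvers that use LP relaxations?

## References

Ajtai, M. Generating hard instances of lattice problems. In *STOC*, 1996.

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

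Balcan, M.-F., Dick, T., and Vitercik, E. Dispersion for data-driven algorithm design, online learning, and private optimization. In *FOCS*, 2018.

Balcan, M.-F., DeBlasio, D., Dick, T., Kingsford, C., Sandholm, T., and Vitercik, E. How much data is sufficient to learn high-performing algorithms? In *STOC*, 2021.

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

Chen, Z., Yao, H., and Yin, X. Learning configurations for data-driven multi-objective optimization. In *ICML*, 2025.

Englert, M., Röglin, H., and Vöcking, B. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica*, 68(1), 2014.

Etscheid, M. and Röglin, H. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 13(2), 2017.

Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3), 2017.

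Impagliazzo, R. and Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9(4), 1996.

Jetchev, D. and Pietrzak, K. How to fake auxiliary input. In *TCC*, 2014.

Johnson, D. S., Papadimitriou, C. H., and Yannakakis, M. How easy is local search? *Journal of Computer and System Sciences*, 37(1), 1988.

Kane, D. M., Lovett, S., and Moran, S. Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM*, 66(3), 2019.

Karmarkar, N. and Karp, R. M. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.

Le, T. Q., Nguyen, A. T., and Nguyen, V. A. Provably data-driven multiple hyper-parameter tuning with structured loss function. *arXiv:2602.02406*, 2026.

Micciancio, D. and Regev, O. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37(1), 2007.

Schäffer, A. A. and Yannakakis, M. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1), 1991.

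Vadhan, S. and Zheng, C. J. A uniform min-max theorem with applications in cryptography. In *CRYPTO*, 2013.

Vafa, N. and Vaikuntanathan, V. Symmetric perceptrons, number partitioning and lattices. In *STOC*, 2025.

Wagner, D. A generalized birthday problem. In *CRYPTO*, 2002.

## A. Related Work

**Data-driven algorithm design.** Gupta & Roughgarden (2017) introduced the learning model. Balcan et al. (2021) and Le et al. (2026) bound the worst-case sample complexity through the piecewise structure of the performance function. The closest work to ours is Chen et al. (2025), from which we take the portfolio problem and the Pareto volume metric.

**Dispersion.** The step from Theorem 3.4 to Theorem 3.5 follows the discretization arguments of Gupta & Roughgarden (2017) and Balcan et al. (2018). Those works control discontinuities through an explicit list of possible comparisons. Here the list is exponentially long, and Theorem 3.4 uses the efficiency of the algorithm instead.

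**Smoothed analysis.** Beier & Vöcking (2006) showed that logarithmically many bits of each perturbed cost typically determine the optimal solution. Theorem 3.4 is an analogue for the whole execution of a heuristic.

**Number partitioning.** Part 1 of Lemma 3.3 is the differencing method of Karmarkar & Karp (1982), in a bucket form similar to that of Wagner (2002). Vafa & Vaikuntanathan (2025) showed from lattice assumptions that differencing is nearly optimal. Part 3 is a variant of their result, and we claim no novelty for it.

**Computation by local search.** Encoding circuits in local search goes back to Johnson et al. (1988) and Schäffer & Yannakakis (1991). Kane et al. (2019) showed that comparisons of small height are very powerful when computation is unrestricted. Lemma 5.2 obtains high precision efficiently from a collision finder.

## B. Preliminaries

Besides the Chernoff–Hoeffding bounds, we use the following facts.

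**Lemma B.1** (Jetchev & Pietrzak, 2014; Vadhan & Zheng, 2013)**.** *Let $(X,Z)$ have any distribution on $\{0,1\}^a\times\{0,1\}^b$, and let $s\geq a$ and $\eta>0$. There is a randomized circuit $G$ of size $\mathrm{poly}(s,2^b,1/\eta)$ such that no circuit of size $s$ distinguishes $(X,Z)$ from $(X,G(X))$ with advantage more than $\eta$.*

**Lemma B.2** (Anthony & Bartlett, 1999, Theorem 5.2)**.** *Let $0<\varepsilon,\delta<1/64$. Consider a possibly randomized learner for the class of all binary functions on $V$ points. If it achieves excess error at most $\varepsilon$ with probability $1-\delta$ under every distribution of labeled examples, then it uses $\Omega(V/\varepsilon^2)$ samples.*

**Fact B.3.** *If $y$ has a unimodal density $f\le K$, then the density of $\mathrm{frac}(\Lambda y)$ is within $2K/\Lambda$ of 1.*

Indeed, that density is a Riemann sum for $\int f$ with step $1/\Lambda$, and $f$ has total variation at most $2K$.

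## C. Omitted Proofs

### C.1. Proof of Lemma 3.3

*Part 1.* Take $2^{3w}$ numbers of $w^2$ bits each. In round $j\in[w]$, pair up numbers that agree in their $j$-th lowest block of $w$ bits. Replace each pair by its difference, and discard the at most $2^w$ unpaired numbers. After $w$ rounds, at least $2^{2w}-2^w\ge1$ numbers remain. Each is a nontrivial $\{-1,0,1\}$-combination of the inputs and vanishes modulo $2^{w^2}$. The circuit has size $2^{O(w)}$.

*Part 2.* For $p=r+1$, a collision always exists. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, circuits of size $\mathrm{poly}(r)$ find one.

*Part 3.* Take $\ell=\lceil(2\log N)^{1/\theta}\rceil$, so that $2^b\ge N^2$ and $\log q=O(\log N)$. Suppose that $r_B(N)\ge\ell\log q$. By averaging, we can fix all but the lowest $\ell\log q$ bits of each input and keep the success probability at least $1/N$. Read the remaining bits of input $i$ as the base-$q$ digits $A_{0i},\dots,A_{\ell-1,i}$.

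A successful output satisfies $\|a\|_1\le N^2$ and $\sum_j(Aa)_jq^j\equiv0\pmod{q^\ell}$. Hence each carry $e_j=q^{-j}\sum_{i<j}(Aa)_iq^i$ is an integer, and $(Aa)_j+e_j\equiv0\pmod q$. Since $|(Aa)_i|\le(q-1)\|a\|_1$, we have $|e_j|\le\|a\|_1$. This contradicts Assumption 3.2. Thus $r_B(N)<\ell\log q=O(\log^{1+1/\theta}N)$. □

### C.2. Proof of Theorem 3.4

If $r\ge4M^2$, a union bound over all steps and all nonzero vectors gives probability at most $M(2M+1)^M\cdot2M2^{-r}\le1/M$.

So assume $r<4M^2$, put $Q=2^r$, and suppose that a $1/Q$-tie occurs with probability more than $1/M$. We construct a collision finder for length $r$. Since $|\langle a_t,c\rangle|\le M^2$, we may assume $|\tau_t|\le M^2+1$.

*Step 1: choosing a scale.* Let $f$ be the density of one input $c_i$, and let $g_\Lambda$ be the density of $\mathrm{frac}(\Lambda c_i)$. With $\hat f(\omega)=\int f(x)e^{-2\pi\mathrm i\omega x}dx$, Parseval's identity gives

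$$\|g_\Lambda-1\|_2^2=\sum_{j\ne0}|\hat f(j\Lambda)|^2 .$$

Choose $\Lambda$ uniformly from $[H,2H]$, where $H=8M^5$. Substituting $\omega=j\Lambda$,

$$\mathbb E_\Lambda\|g_\Lambda-1\|_2^2=\frac1H\int|\hat f(\omega)|^2\sum_{\substack{j\ge1\\ |\omega|/(2H)\le j\le|\omega|/H}}\frac1j\;d\omega\le\frac{2\|f\|_2^2}{H}\le\frac{2M}{H}.$$

The total variation distance from uniform is at most $\frac12\|g_\Lambda-1\|_2$, so its expectation is at most $1/(4M^2)$. Fix $\Lambda$ for which these distances sum to at most $1/(4M)$ over all inputs.

*Step 2: passing to integers.* Write

$$Y_i=\lfloor\Lambda Qc_i\rfloor=QZ_i+X_i,\qquad0\le X_i<Q,\qquad\hat\tau_t=\lfloor\Lambda Q\tau_t\rfloor .$$

The pairs $(X_i,Z_i)$ are independent. The vector $X$ is within distance $1/(4M)$ of uniform, and each $Z_i=\lfloor\Lambda c_i\rfloor$ has $O(\log M)$ bits. Moreover,

$$\big|(\langle a_t,Y\rangle-\hat\tau_t)-\Lambda Q(\langle a_t,c\rangle-\tau_t)\big|\le M^2+1. \tag{1}$$

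Put $D=2H+M^2+1$. Define a circuit $F(X,Z)$ that simulates the algorithm as follows.

- If $a_t=0$, it uses the fixed answer to the test $0\ge\tau_t$.
- If $a_t\ne0$ and $|\langle a_t,Y\rangle-\hat\tau_t|\le D$, it *reports* $a_t$ and stops.
- Otherwise, it answers by the sign of $\langle a_t,Y\rangle-\hat\tau_t$.

By (1), the answers are correct until $F$ stops, and $F$ reports no later than the first $1/Q$-tie. So $F$ reports with probability more than $1/M$. Its size is $\mathrm{poly}(M)$ because $r<4M^2$.

*Step 3: simulating the integer parts.* Apply Lemma B.1 to each pair $(X_i,Z_i)$, with $s$ the size of $F$ and $\eta=1/(4M^2)$. This gives circuits $G_i$ of size $\mathrm{poly}(M)$.

Replace $Z_i$ by $G_i(X_i)$, one index at a time. The other pairs are independent of pair $i$, and fixing them turns $F$ into a distinguisher of size at most $s$. Each replacement therefore changes the reporting probability by at most $\eta$. Finally, replace $X$ by a uniform vector.

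We obtain a randomized circuit that, on uniform $X$, reports a nonzero $a$ with probability at least $1/(2M)$. Since $\langle a,X\rangle\equiv\langle a,Y\rangle\pmod Q$, the residue of $\langle a,X\rangle$ then lies in a fixed set of size at most $M(2D+1)$.

*Step 4: producing a collision.* Run this circuit independently on uniform vectors $X$ and $X'$. By Cauchy–Schwarz, the two runs report vectors $a,a'$ with equal residues with probability at least $1/(4M^3(2D+1))$. In that case, $(a,-a')$ is a collision of height $B$ for the key $(X,X')$. Fix the coins by averaging.

The size and the inverse success probability are bounded by absolute polynomials in $M$. For large enough $C$, this gives $r_B(M^C)\ge r$, a contradiction. □

### C.3. Proof of Theorem 3.5

Let $r=r_B(M^C)+1$ and $\eta=2^{-r}/M^2$. Choose an $\ell_1$-net of the simplex with radius $\eta$ and at most $(3d/\eta)^d$ points. Let $\mathcal N$ be the set of portfolios drawn from this net. By part 1 of Lemma 3.3, taking $C$ large enough,

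$$\log|\mathcal N|=O(kd(r+\log M))=O(kd\cdot r_B(M^C)).$$

Fix $\rho$ and condition on the discrete part. The entries of $c(\rho)$ are independent and lie in $[-1,1]$. Their densities are at most $d\kappa\le M$, because some weight is at least $1/d$.

For $P'\in\mathcal N$, let $e(P',I)$ indicate that one of the $k$ runs meets a $2^{-r}$-tie. Theorem 3.4 gives $\mathbb E\,e(P',I)\le k/M\le\varepsilon/8$.

Round any portfolio $P$ to $P'\in\mathcal N$. Each tested quantity changes by at most $\|a_t\|_1\eta\le2^{-r}$. If $e(P',I)=0$, induction on $t$ shows that all answers are unchanged. Hence

$$|u(P,I)-u(P',I)|\le e(P',I). \tag{2}$$

Take $m=O((\log|\mathcal N|+\log(1/\delta))/\varepsilon^2)$. By Hoeffding's inequality, with probability at least $1-\delta$, all the functions $u(P',\cdot)$ and $e(P',\cdot)$ have sample means within $\varepsilon/4$ of their expectations. By (2), the error for $P$ is then at most $\varepsilon/4+(\varepsilon/8+\varepsilon/4)+\varepsilon/8<\varepsilon$. The last statement follows from part 3 of Lemma 3.3. □

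### C.4. Proof of Lemma 5.2

All tests are homogeneous, so we may assume $\beta=1$. Write $M=2^b$, and let the collision finder have $p\le N$ inputs.

A *form* is a $\{-1,0,1\}$-combination of the inputs. Forms with disjoint supports can be added and compared. Comparing two fresh inputs $y_i$ gives a fair coin.

Put $\eta_s=2^{-s}/M$ and $R_0=\beta$. A *ruler of level $s$* consists of forms $R_j,R'_j$ for $j\in[s]$, with pairwise disjoint supports among the $y_i$, such that both $R_j$ and $R_j'$ are within $\eta_s$ of $2^{-j}$. The ruler of level 0 is empty.

**Reading a number.** Given an input $y\in[0,1]$ outside the ruler, perform $s$ steps of binary search, using $R_j$ in place of $2^{-j}$. Each threshold is within $s\eta_s$ of its ideal value. The result is therefore within $2^{-s}+s\eta_s\le2^{1-s}$ of $y$, so a ruler of level $r$ proves the lemma.

The reading equals the first $s$ bits of $y$ unless $y$ is within $s\eta_s$ of a multiple of $2^{-s}$. For a fresh input, this exception has probability at most $8s/M$.

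We now fix a ruler of level $s<r$ and raise its level.

*Step 1: a trial.* If $s\le b$, a trial returns one fresh input. Otherwise, it reads $p$ fresh inputs $y_1,\dots,y_p$. From each reading it drops the first $b$ bits and appends fair coins, to form an $r$-bit integer $X_i$. It then runs the collision finder. If the output $a$ is a nonzero $\{-1,0,1\}$-vector, the trial returns $\langle a,y\rangle$. Otherwise it returns $y_1$.

Call the trial *good* if its value is within $p2^{-s}$ of a multiple of $1/M$. For $s\le b$, it is always good.

For $s>b$, Fact B.3 shows that each $\mathrm{frac}(My_i)$ is within total variation distance $4/M$ of uniform. Thus all readings are exact and $a$ is a collision with probability at least

$$\frac1N-\frac{p(8s+4)}M\ge\frac1{2N}.$$

In that case, $|2^{-r}X_i-\mathrm{frac}(My_i)|\le M2^{-s}$ and $2^{-r}\langle a,X\rangle$ is an integer. So the trial is good.

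We also need anti-concentration. The value $W$ of a trial satisfies, for all $z$ and $t>0$,

$$\mathbb P[|W-z|\le t]\le8p\,2^st. \tag{3}$$

To see this, fix $i$, the coins, and all inputs except $y_i$. There are at most $2^s$ readings of $y_i$, hence at most $2^s$ possible forms. For each form that involves $y_i$, the event confines $y_i$ to an interval of length $2t$. Every returned form is nonzero, so summing over $i$ proves (3).

*Step 2: a small positive form.* Run $M^5$ independent trials and sort their values as $W_1\le W_2\le\cdots$. Select the smallest of the forms $W_{2j}-W_{2j-1}$, which have disjoint supports. Call it a *gap*.

The possible values of good trials lie in $2pM+1$ intervals of length $2p2^{-s}$. These are covered by $(2pM+1)\cdot8pM^2\le M^4$ intervals of length $\gamma=2^{-s}/(4M^2)$.

The expected number of good trials is at least $12M^4$, so more than $2M^4$ are good except with probability $2^{-M}$. Three consecutive values then lie in one interval, and the gap is at most $\gamma$.

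By (3) and a union bound over pairs of trials, the gap is below $2^{-s}M^{-11}$ with probability at most $4p/M\le1/2$.

Define an *increment* to be a sum of $M$ independent gaps. Except with probability $(M+1)2^{-M}$, it lies in

$$[\,2^{-s}M^{-11},\ \eta_{s+1}/2\,]. \tag{4}$$

Generate $M^{23}$ increments before changing the ruler, and suppose that all satisfy (4). They involve only fresh inputs, and each will be used at most once.

*Step 3: correcting the ruler.* Process $j=1,\dots,s+1$ in order. The form $R_{j-1}$ is already within $\eta_{s+1}$ of $2^{1-j}$. So $\mu=R_{j-1}/2$ is within $\eta_{s+1}/2$ of $2^{-j}$.

If $j\le s$, subtract $M^{11}$ increments from each of $R_j$ and $R'_j$. If $j=s+1$, start both at zero. By (4), both now lie in $[\mu-2^{-s}M^{10},\mu)$.

While $R_j+R'_j<R_{j-1}$, add an increment to the smaller of the two. This ends within $M^{22}$ additions, so the supply suffices.

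An increment is only added to a form below $\mu$, so both forms finish at most $\mu+\eta_{s+1}/2$. Their sum is at least $2\mu$, so both are at least $\mu-\eta_{s+1}/2$. They are therefore within $\eta_{s+1}$ of $2^{-j}$, as required.

We cap each loop at $M^{22}$ additions, so the algorithm always has size $\mathrm{poly}(M)$. Over all $r$ levels, the failure probability is at most $rM^{23}(M+1)2^{-M}\le1/M$. □

Every nonzero form tested above involves some $y_i$, or equals $\pm\alpha$ or $\pm\beta$. Exact ties therefore have probability zero.

### C.5. Simulation by steepest descent

**Lemma C.1.** *Consider a comparison algorithm of size $N'$, height 1 and zero thresholds, on inputs $c\in(0,1]^p$. Suppose that circuits of size $N'$ compute an accept bit and an output string from its answers. There are a hypergraph, an initial partition and an integer $L\ge100$ with the following properties.*

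- *There are $p$ data nets, with costs $c_i/(20p)$, and $E$ control nets, with integer nominal costs. Each net has at most six cells. The number of cells, $E$, $L$ and the nominal costs are bounded in absolute value by $\mathrm{poly}(N')$.*
- *Let each control cost be any number within $1/(20E)$ of its nominal value. If the algorithm meets no exact tie, then steepest descent with iteration limit at least $3L$ ends with the output string written on designated cells.*
- *The improvement over the initial partition, divided by $20L$, lies in $[0.98,1]$ on acceptance and in $[0,0.1]$ on rejection. This also holds if the improvement is measured with any other costs in the stated ranges.*

*Proof.* **A straight-line program.** The program acts on *work bits*, all initially 0. They include two *probes* $v,v'$ and *selectors* $e_i,e_i'$ for $i\in[p]$. The selector values $(1,1)$, $(0,0)$ and $(0,1)$ encode $a_i=1$, $-1$ and $0$, respectively.

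There are four instructions. Each has two associated functions $g,h$ of the work bits.

| Instruction | Precondition | Effect | $g$ | $h$ |
|---|---|---|---|---|
| Set$(x,f)$ | $x=0$ | $x\leftarrow f$ | $-xf$ | $(1-x)f$ |
| Clear$(x)$ | none | $x\leftarrow0$ | $x$ | $x$ |
| Compare | $v=0$, $v'=1$, $a\ne0$ | $v,v'\leftarrow\mathbb I(\langle a,c\rangle>0)$ | $0$ | $(1-v)v'$ |
| Require$(x)$ | none | halt if $x=0$ | $x$ | $1-x$ |

Here $f$ is a Boolean function of at most two work bits other than $x$.

For each test, the program evaluates the circuit on fresh bits, loads the selectors, resets the probes, compares, and copies $v$ to a fresh bit. If the test vector is zero, it compares a dummy vector and ignores the result.

At the end it computes the output string and the accept bit. It applies Require to the accept bit at some position $t_0\ge2$. We pad with Clear instructions on an unused bit until there are $L-1$ instructions, where $L\ge\max\{100,10t_0\}$. Let $g_t,h_t$ belong to instruction $t$, and put $g_L=0$.

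**The hypergraph.** Introduce *counter bits* $z_1,\dots,z_L$, of which only $z_1$ is initially 1. With $K=30L$, define

$$\Phi=\sum_{t=1}^L z_t(-20t+g_t)+\sum_{t=1}^{L-1}z_tz_{t+1}\big(10(2t+1)+Kh_t\big)+K\sum_{t-s\ge2}z_sz_t .$$

This is a multilinear integer polynomial of degree at most five.

Each bit becomes a cell. Add two anchor cells $o,o'$ on side 1. A monomial $\gamma\prod_{x\in S}x$ of $\Phi$ becomes a control net $S\cup\{o\}$ with nominal cost $-\gamma$.

One more control net joins $o$ and $o'$. Its nominal cost is one plus the sum of the absolute values of the other nominal costs, so neither anchor ever moves. Data net $i$ is $\{v,v',e_i,e_i'\}$.

Up to an additive constant, the cost of a partition is now within $1/10$ of $\Phi$. The gain of any move is therefore within $1/5$ of the decrease in $\Phi$.

**Moving the counter.** Suppose that only $z_t$ is 1.

- Raising $z_{t+1}$ changes $\Phi$ by $-10+g_{t+1}+Kh_t$.
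- Every other counter move increases $\Phi$ by at least 9.
- A work move decreases $\Phi$ by at most 1.

So if $t<L$ and $h_t=0$, steepest descent raises $z_{t+1}$.

In the resulting state, lowering $z_t$ decreases $\Phi$ by at least 9. A work move decreases it by at most 2, and every other counter move increases it. Thus the counter advances from $t$ to $t+1$ in two moves, and no work bit changes.

**Executing an instruction.** Suppose now that only $z_t$ is 1 and that $h_t=1$. Then every counter move increases the cost.

For Set and Clear, flipping $x$ decreases $\Phi$ by 1, and all other work moves leave $\Phi$ unchanged. So $x$ flips, after which $h_t=0$.

For Require, flipping $x$ increases $\Phi$ by 1. So $x$ and the counter never move again.

For Compare, we have $g_t=0$. Every control net that contains a work bit therefore also contains a counter bit on side 0 and the anchor on side 1. It is cut both before and after any work move, so *its cost, including its noise, contributes exactly zero to the gain*.

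Every data net is cut because $v\ne v'$, so only a probe can have nonzero gain among the work bits. The gains of $v$ and $v'$ are exactly

$$\frac1{20p}\sum_{a_i=1}c_i\qquad\text{and}\qquad\frac1{20p}\sum_{a_i=-1}c_i .$$

The larger is positive, and moving that probe has the required effect. Afterwards $h_t=0$.

**The final partition.** Each instruction takes at most three moves. The counter ends at $t=L$ on acceptance and at $t=t_0$ on rejection. The cells holding the output string then have gain exactly zero, so they do not move. The improvement is within 3 of $20(t-1)$, which gives the stated ranges. □

### C.6. Proof of Theorem 5.1

Let $M$ be the least power of two with $M\ge24N^3$, and put $\sigma=1/(100k)$. Give the inputs of Lemma 5.2 independent uniform values in the following intervals.

| Input | Objective 1 | Objective 2 |
|---|---|---|
| $\alpha$ | $[0,\sigma]$ | $[1-2\sigma,1-\sigma]$ |
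| $\beta$ | $[1-\sigma,1]$ | $[1-\sigma,1]$ |
| each $y_i$ | $[0,1/2]$ | $[0,1/2]$ |

Let $\xi(\rho)=\alpha(\rho)/\beta(\rho)$. We have $|\alpha(\rho)-\rho|\le2\sigma$ and $\xi'=(\alpha'-\xi\beta')/\beta$, which give

$$|\xi(\rho)-\rho|\le3\sigma,\qquad 1/2\le\xi'(\rho)\le2. \tag{5}$$

Given the values of $\alpha$ and $\beta$ in both objectives, and given $\rho$, the numbers $y_i(\rho)/\beta(\rho)$ satisfy the hypothesis of Lemma 5.2. Call a run *accurate* if $|\hat\xi-\xi(\rho)|\le2^{1-r}$. A run is accurate with probability at least $1-1/M$, even if $\rho$ is chosen as a function of the values of $\alpha$ and $\beta$.

Below, we append a test on $\hat\xi$ to this algorithm and apply Lemma C.1, with a common $L$ for all tests. Both costs of each control net are uniform within $1/(20E)$ of the nominal value. Scaling all costs into $[-1,1]$ gives instances of the stated form, with $n=N^{O(1)}$. We normalize the Pareto volume as in Lemma C.1. It is then at least $0.96$ if some run accepts, and at most $0.01$ otherwise.

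Put $\Lambda_j=100k\cdot64^j$, and let $J$ be the largest integer with $\Lambda_J2^{1-r}\le1/40$. Since $r=\Omega(\log^2N)$ and $k\le N$, we have $J\ge r/7$ for large $N$. An instance of *type* $(i,j)\in[k]\times[J]$ accepts when

$$\frac{i-1}k<\hat\xi<\frac ik\qquad\text{and}\qquad\|\Lambda_j\hat\xi\|_{\mathbb Z}\le\frac18 .$$

**Part 1.** Use the construction with $k=1$ and type $(1,J)$, and condition on $\alpha$ and $\beta$. By (5), the range $[1/4,3/4]$ contains at least $\Lambda_J/4-2$ disjoint intervals on which $\Lambda_J\xi$ increases from an integer to the next half-integer.

An accurate run accepts at the left end of such an interval and rejects at the right end. Each interval therefore contains a breakpoint with probability at least $1-2/M$. Finally, $\Lambda_J=\Omega(2^r)$.

**Part 2.** Draw the type uniformly. We consider portfolios in which $\rho^{(i)}$ lies in the middle half of $[(i-1)/k,i/k]$.

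*Every such portfolio has small expected volume.* Take a fresh instance of type $(i,j)$. If all $k$ runs are accurate, then by (5) only run $i$ can accept. Acceptance also requires $\|\Lambda_j\xi(\rho^{(i)})\|_{\mathbb Z}\le3/20$.

Given $\beta$, the density of $\xi(\rho^{(i)})$ is unimodal and at most $2/\sigma$. By Fact B.3, this event has probability at most $0.3(1+1/16)<0.32$. The expected volume is thus at most $0.32+k/M+0.01\le0.34$.

*Some such portfolio fits the sample.* Call a sample *new* if no earlier sample has its type. Since $m\le kJ/100$, each sample is new with probability at least $0.99$.

For each $i$, we choose nested intervals $U_1\supseteq\dots\supseteq U_{J+1}$ in the allowed range of $\rho^{(i)}$, where $U_j$ has length $4/\Lambda_j$. If there is no sample of type $(i,j)$, choose $U_{j+1}$ arbitrarily.

Otherwise, let $\xi$ belong to the new sample of that type. By (5), $\Lambda_j\xi$ increases by at least 2 on $U_j$. Also by (5), $U_j$ then contains an interval of length at least $1/(10\Lambda_j)\ge4/\Lambda_{j+1}$ on which $\|\Lambda_j\xi\|_{\mathbb Z}\le1/10$. Choose $U_{j+1}$ inside it. Finally, take $\rho^{(i)}\in U_{J+1}$.

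This portfolio depends only on the types and on the values of $\alpha$ and $\beta$. On a new sample of type $(i,j)$, run $i$ is therefore accurate with probability at least $0.99$, and it accepts whenever it is accurate.

The expected fraction of samples with no accepting run is at most $0.02$. By Markov's inequality, this fraction is at most $0.1$ with probability at least $4/5$. The average volume is then at least $0.9\cdot0.96>0.34+1/2$.

**Part 3.** Use one hypergraph, whose program always accepts and outputs $\hat\xi$. Let $J'=\lfloor r/3\rfloor-2$. Give each instance a label $(i,j,y)\in[k]\times[J']\times\{0,1\}$, independent of its costs.

The metric reads $\hat\xi$ from output $i$ and computes the $\hat\rho\in[0,1]$ that minimizes $|\xi(\hat\rho)-\hat\xi|$. It returns 1 if

$$\mathbb I\big(\mathrm{frac}(8^{j-1}\hat\rho)\ge1/2\big)=y,$$

and 0 otherwise. Each portfolio thus defines a randomized classifier on the $kJ'$ points $(i,j)$, and its expected performance is the accuracy of that classifier.

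Given any binary function $(b_{ij})$, take $\rho^{(i)}=\sum_{j\le J'}(4b_{ij}+2)8^{-j}$. Then $\mathrm{frac}(8^{j-1}\rho^{(i)})$ lies in $b_{ij}/2+[1/4,3/8]$. An accurate run gives $|\hat\rho-\rho^{(i)}|\le2^{2-r}$ by (5), which changes $8^{j-1}\rho^{(i)}$ by less than $1/8$. So this portfolio predicts $b_{ij}$ with probability at least $1-1/M$ at every point.

An $\varepsilon$-optimal portfolio therefore gives a randomized classifier with excess error at most $\varepsilon+1/M\le2\varepsilon$. Taking the more likely prediction at each point at most doubles the excess error.

Labeled examples can be turned into instances by drawing independent costs. A portfolio learner hence learns the class of all binary functions on $kJ'$ points, with excess error at most $4\varepsilon<1/64$. Lemma B.2 gives the bound $\Omega(kr/\varepsilon^2)$. □

## D. Extension to Online Learning

Suppose that a learner chooses a portfolio in each of $m$ rounds and then observes the instance. The instances are independent. Each comes from its own $\kappa$-smoothed distribution, fixed in advance.

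**Theorem D.1.** *For a comparison algorithm of size $N$ and height $B$, put $M=\lceil\max\{2,N,B,d\kappa,km\}\rceil$. There is a learner whose expected regret against the best portfolio in hindsight is $O\big(\sqrt{mkd\cdot r_B(M^C)}\big)$.*

*Proof.* Use the net $\mathcal N$ of Appendix C.3, and let $K=\ln|\mathcal N|$. We may assume $K\le m$, since the regret never exceeds $m$. Exponential weights has regret $O(\sqrt{mK})$ against $\mathcal N$.

For $P'\in\mathcal N$, let $E_{P'}=\sum_te(P',I_t)$. The summands are independent indicators with means at most $k/M\le1/m$, so $\mathbb E\exp(E_{P'})\le\exp(2)$. Jensen's inequality gives $\mathbb E\max_{P'}E_{P'}\le K+2$. By (2), this also bounds the expected advantage of the best portfolio over the best member of $\mathcal N$. □

This guarantee is statistical: the learner enumerates $\mathcal N$ and need not run in polynomial time.
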